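# RECOURSE WITHOUT FORESIGHT: SHARP BOUNDS ON REALIZED RISK UNDER NON-ANTICIPATING COUPLINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recourse contract bounds the probability that an applicant who receives advice is not accepted later. When responses and model updates are observed separately, the contract must cover $J^\uparrow$, the largest risk over all couplings of the two. Many of these couplings require applicants to know future models. We ask how much smaller the worst-case risk $J^\to$ can be when such foresight is excluded, and we answer exactly. One always has $J^\to\ge (J^\uparrow)^2/2$, and a classifier with a single drifting cutoff approaches equality at every risk level. We determine the sharp bound for every non-return rate, and a different sharp bound for losses in $[0,1]$. Over $\bar t$ model updates, the largest possible gap is $1/2-\Theta(\bar t^{-1/2})$. These results give the sharp prophet inequalities for stopping times with a prescribed law. They also have an algorithmic counterpart. For online bipartite matching in which every request must take one of $n$ servers, a two-ended version of Ranking earns at least $\mathrm{OPT}^2/(2n)$, and this is asymptotically optimal.

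## 1 INTRODUCTION

Recourse is advice to a rejected applicant on how to be accepted next time (Wachter et al., 2018; Ustun et al., 2019). Its success depends on what the applicant does, when the applicant comes back, and how the classifier has changed by then. Anonymous (2027) observe that responses and model updates are logged separately, so the data determine only their two marginal laws. They base their contracts on the worst risk $J^\uparrow$ over all couplings, and show that it equals one under a condition of Strassen (1965).

This worst case ignores the direction of time. A coupling may send an applicant back today because the model will become lenient next year. Excluding this is much weaker than assuming independence, since applicants may still react in any way to what has already happened. The resulting question is: *if applicants can react to every past update but to no future one, how far below $J^\uparrow$ can the worst-case risk fall?*

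The question resembles a prophet inequality, with one difference. The behavioral log fixes the law of the return time. A prescribed share of applicants must return at each date even when the current model accepts them, and this uses up model paths that could have caused failures later.

**Contributions.** (1) We find the best lower bound on $J^\to$ in terms of $J^\uparrow$ and the non-return rate (Theorem 3.2). (2) We find the best bound for losses in $[0,1]$, and with it the sharp prophet inequality for distribution-constrained stopping (Theorem 4.1, Corollary 4.2). (3) We determine the rate at which the largest gap approaches $1/2$ as the horizon grows (Theorem 4.3). (4) We give an integral online algorithm for matching with compulsory assignment that is asymptotically optimal at every load (Theorem 5.1).

Non-anticipating couplings are the causal couplings of optimal transport (Lassalle, 2018), and Proposition 3.1 is a finite case of a known duality (Beiglböck et al., 2018, Remark 3.8). Our extremal example chains together martingales of the climb-or-drop type used by Dubins & Pitman (1980) and Hill & Kertz (1983). Algorithm 1 modifies Ranking (Karp et al., 1990), and its analysis adapts the vertex-deletion argument of Birnbaum & Mathieu (2008) and Devanur et al. (2013). To our knowledge, the four results above are new.

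## 2 PROBLEM FORMULATION

We use the setting of Anonymous (2027) for one context and one recommendation. The model follows a path $\vartheta=(\vartheta_1,\dots,\vartheta_{\bar t})\sim\nu$. A response record $Z\sim Q$ specifies a post-action state $v(Z)$ and a return time $T=t(Z)\in\{1,\dots,\bar t,\infty\}$. Records and models take values in Polish spaces. The non-return rate is $p=Q(T=\infty)$, and terminal failure is

$$\ell^\star(Z,\vartheta)=\mathbf 1\{T=\infty\}+\mathbf 1\{T\le\bar t,\ f_{\vartheta_T}(v(Z))<0\}.$$

Let $\mathcal F_t$ be generated by $\vartheta_1,\dots,\vartheta_t$, with $\mathcal F_0$ trivial. A time subscript $\infty$ is read as $\bar t$. A Borel loss $\ell(z,\vartheta)\in[0,1]$ is *adapted* if $\ell(z,\cdot)$ is $\mathcal F_{t(z)}$-measurable for every $z$, as is true of $\ell^\star$. For a coupling $\varpi\in\Pi(Q,\nu)$, put $J(\varpi)=\mathbb E_\varpi\ell(Z,\vartheta)$, and let $J^\uparrow=\sup_\varpi J(\varpi)$.

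**Definition 2.1** (Risk without foresight)**.** A coupling $\varpi$ is *non-anticipating* if $\varpi(Z\in B\mid\vartheta)$ is $\mathcal F_t$-measurable for every $t\le\bar t$ and every Borel set $B$ of records with return time $t$. We write $J^\to$ for the supremum of $J(\varpi)$ over these couplings.

The product coupling is non-anticipating, so $J^\to$ lies between the product risk and $J^\uparrow$. An environment that drives both channels is covered by adding its current state to $\vartheta_t$.

**Example.** An applicant is rejected when their score is below a cutoff. The cutoff is $0$ at time 1 and uniform on $\{\pm1\}$ at time 2. Half the applicants return at time 1 with score $-1$, and half at time 2 with score $0$. If applicants wait exactly when the cutoff is about to rise, all fail, so $J^\uparrow=1$. Without foresight, waiting is independent of the rise, so $J^\to=3/4$.

## 3 CERTIFYING WITHOUT FORESIGHT

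For finite supports, $J^\uparrow$ is certified exactly by a set of model paths (Anonymous, 2027, Theorem 3.1). For $J^\to$, a martingale takes the place of the set.

**Proposition 3.1** (Martingale certificates)**.** *Let $Q$ and $\nu$ have finite supports and let $\ell$ be adapted. Call $(\lambda,Y)$ a certificate if $Y$ is an $(\mathcal F_t)$-martingale under $\nu$ with $Y_0=0$ and*

$$\ell(z,\vartheta)\le\lambda(z)+Y_{t(z)}(\vartheta)\qquad\text{for all }z,\vartheta\text{ in the supports}.$$

*Then $J^\to$ is the minimum of $\mathbb E_Q\lambda(Z)$ over all certificates.*

For $p,m\ge0$ with $p+m\le1$, define $L\in[0,m]$ and $\phi_p(m)$ by

$$Le^{-L}=m\,e^{-(m+p)},\qquad \phi_p(m)=m-L+\tfrac12L^2. \tag{1}$$

The solution is unique because $xe^{-x}$ increases on $[0,1]$. When $p=0$, we have $L=m$ and $\phi_0(m)=m^2/2$.

**Theorem 3.2** (Sharp price of foresight)**.** *Let $\ell$ be a binary adapted loss that equals one on non-return, such as $\ell^\star$.*

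*(i)* (Bound.) *For all $Q$, $\nu$ and $\bar t$,*

$$J^\to\ \ge\ p+\phi_p(J^\uparrow-p)\ \ge\ \tfrac12(J^\uparrow)^2 .$$

*(ii)* (Sharpness.) *Let $0\le p\le J\le1$ and $\epsilon>0$. There is a finitely supported instance with loss $\ell^\star$, non-return rate $p$, $J^\uparrow=J$ and*

$$J^\to\le p+\phi_p(J-p)+\epsilon .$$

*Its classifier is $f_\theta(v)=v-\theta$ on the real line, and its cutoff $\vartheta_t$ is a martingale.*

Foresight can thus account for almost all of a small risk. With $p=0$, an instance with $J^\uparrow=0.2$ can have $J^\to$ arbitrarily close to $0.02$. It accounts for at most half of a risk equal to one.

**Corollary 3.3** (When the unrestricted contract is vacuous)**.** *If $J^\uparrow=1$, then $J^\to\ge\frac12+\frac12(1-L)^2$, where $Le^{-L}=(1-p)/e$. This is best possible for every $p$.*

Table 1: The bound of Corollary 3.3.

| Non-return rate $p$ | $0$ | $0.1$ | $0.2$ | $0.5$ | $\to1$ |
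|---|---|---|---|---|---|
| Infimum of $J^\to$ | $0.500$ | $0.577$ | $0.640$ | $0.795$ | $1$ |
| Rejection rate among returners, $\phi_p(1-p)/(1-p)$ | $0.500$ | $0.530$ | $0.549$ | $0.590$ | $1-1/e$ |

The square has a short explanation. Losses are nonnegative, so a record can have $\lambda(z)\le x$ only at dates when $Y\ge-x$ on every path. If that record fails, $Y$ has reached $1-x$. A martingale that starts at $0$ and stays above $-x$ does so with probability at most $x$. Failures of total mass $J$ therefore contribute at least $\int_0^Jx\,dx$ to $\mathbb E_Q\lambda$.

## 4 GRADED LOSSES AND FINITE HORIZONS

An institution may care about how far an applicant falls short. For such losses, foresight is worth more.

**Theorem 4.1** (Sharp bound for graded losses)**.** *For every adapted loss with values in $[0,1]$, we have $J^\to\ge\psi(J^\uparrow)$, where*

$$\psi(J)=\begin{cases}\big(1-\sqrt{1-J}\big)^2,&0\le J\le 3/4,\\[2pt] J-\tfrac12,&3/4\le J\le1.\end{cases}$$

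*Every point $(J,\psi(J))$ is a limit of pairs $(J^\uparrow,J^\to)$ from finitely supported instances with $p=0$, a martingale cutoff, and the loss $\min\{1,(\vartheta_T-v)_+\}$.*

Near zero, $\psi(J)\sim J^2/4$, which is half the binary bound. Taking the record to be the return time alone gives a statement about optimal stopping.

**Corollary 4.2** (Prophet inequality with a prescribed law)**.** *Let $X_1,\dots,X_n\in[0,1]$ be arbitrarily dependent, and let $S$ be any random index. With $\tau$ ranging over randomized stopping times that have the same law as $S$,*

$$\sup_\tau\mathbb EX_\tau\ \ge\ \psi(\mathbb EX_S).$$

*If the $X_t$ are binary, the right side improves to $(\mathbb EX_S)^2/2$. Among bounds independent of $n$, both are best possible at every value of $\mathbb EX_S$.*

**Theorem 4.3** (Horizon dependence)**.** *Let $\Delta(\bar t)$ be the supremum of $J^\uparrow-J^\to$ over instances with horizon $\bar t$. Whether we allow only $\ell^\star$ or all adapted losses in $[0,1]$,*

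$$\frac12-\frac1{2\sqrt{\bar t}}\ \le\ \Delta(\bar t)\ \le\ \frac12-\frac1{656\sqrt{\bar t}} .$$

Without a constraint on the law, the largest gap between a prophet and a stopping rule is $(1-1/\bar t)^{\bar t}=1/e-\Theta(1/\bar t)$ (Hill & Kertz, 1983). Prescribing the law changes both the limit and the rate.

## 5 ONLINE MATCHING WITH COMPULSORY ASSIGNMENT

View model paths as servers and response records as requests, with an edge for each rejection. This suggests the following online problem.

There are $n$ servers, and $(1-p)n$ requests arrive one at a time and reveal their edges. The graph and the order are fixed in advance by an adversary. Each request must immediately take a free server, *whether or not it is a neighbor*. The reward $\mathrm{ALG}$ counts assignments along edges, and $\mathrm{OPT}=mn$ is the size of a maximum matching.

> **Algorithm 1: Two-ended Ranking**
>
> Give the servers independent ranks, uniform on $[0,1]$. For each request:
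>
> - if it has a free neighbor, *match* it to the free neighbor of smallest rank;
> - otherwise, assign it to the free server of largest rank.

**Theorem 5.1** (Optimal compulsory matching)**.**

*(i) Algorithm 1 satisfies $\mathbb E\,\mathrm{ALG}\ge\mathrm{OPT}^2/(2n)$.*

*(ii) It also satisfies $\mathbb E\,\mathrm{ALG}\ge n\,\phi_p(m)-\sqrt{n\log n}$.*

*(iii) Fix rational $p,m\ge0$ with $p+m\le1$, and $\epsilon>0$. For infinitely many $n$, every randomized online algorithm has $\mathbb E\,\mathrm{ALG}\le n(\phi_p(m)+\epsilon)$ on some instance with these parameters.*

The algorithm needs neither $p$ nor $m$. On graphs with a perfect matching, the optimal competitive ratio is exactly $1/2$. More generally, when all requests can be matched offline, the last row of Table 1 gives the optimal asymptotic ratio. It tends to the classical $1-1/e$ as spare servers become plentiful.

## 6 RELATED WORK

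**Recourse contracts.** Anonymous (2027) introduce the terminal risk, characterize its range over all couplings, and give finite-sample contracts. They narrow that range through a mutual-information budget or a recorded environment. Definition 2.1 restricts only the order in which information becomes available.

**Causal transport and constrained stopping.** Backhoff Veraguas et al. (2017) develop causal transport in discrete time. For stopping with a prescribed law, Bayraktar & Miller (2019) and Källblad (2017) give dynamic programming principles, and Beiglböck et al. (2018) describe the geometry of optimizers. These works solve or characterize the constrained problem. We compare its value with the anticipating one, uniformly over all processes.

**Prophet inequalities.** Hill & Kertz (1983) find the exact relation between $\mathbb E\max_tX_t$ and $\sup_\tau\mathbb EX_\tau$ for dependent variables in $[0,1]$. Their stopping rule may have any law, so their bound does not control $J^\to$.

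**Online matching.** When requests may be discarded, the optimal ratio is $1-1/e$ (Karp et al., 1990), and it is $1-(1-1/K)^K$ for fractional matching in $K$ batches (Feng & Niazadeh, 2022). Compulsory assignment has been studied with metric weights (Kalyanasundaram & Pruhs, 1993) and with random arrivals (Goyal, 2021). The closest result is that of Adamczyk et al. (2014), who analyze greedy choice in *random* order with $p=0$. They obtain $\mathrm{OPT}/3$ for binary rewards, and $n(m-1+e^{-m})\ge\mathrm{OPT}^2/(en)$ for rewards in $[0,1]$. Theorem 5.1 treats binary rewards in adversarial order and is tight.

## 7 CONCLUSION AND LIMITATIONS

Excluding foresight can lower the worst-case risk from $J^\uparrow$ to $(J^\uparrow)^2/2$, and no further. The same function, refined by the non-return rate, gives the optimal guarantee for online matching with compulsory assignment.

**Limitations.** (i) The results concern population risks. For unconstrained stopping, distribution-free bounds from trajectories cannot exclude foresight once histories are non-atomic (*Certifying the Optimality of a Stopping Policy*, 2027). We therefore expect finite-sample contracts for $J^\to$ to need structure on model updates. (ii) Any advance information that applicants have must be included in the path. (iii) The sharp examples use long horizons, and Theorem 4.3 does not identify the second-order constant. (iv) Algorithm 1 handles binary rewards only.

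## A PROOFS

Supports are finite until Section A.7, which extends the lower bounds on $J^\to$ to general laws. We use Ville's inequality: a nonnegative martingale with mean $c$ reaches level $a>0$ with probability at most $c/a$.

### A.1 Proof of Proposition 3.1

A non-anticipating coupling is a family of $\mathcal F_{t(z)}$-measurable functions $\kappa_z=\varpi(z\mid\vartheta)\ge0$ with $\sum_z\kappa_z=1$ and $\mathbb E_\nu\kappa_z=Q(z)$. Maximizing $\sum_z\mathbb E_\nu[\kappa_z\ell(z,\cdot)]$ is a feasible and bounded linear program. With multipliers $Y(\vartheta)\nu(\vartheta)$ and $\lambda(z)$, its Lagrangian is

$$\mathbb E_Q\lambda+\mathbb E_\nu Y+\sum_z\mathbb E_\nu\Big[\kappa_z\big(\ell(z,\cdot)-\lambda(z)-\mathbb E_\nu[Y\mid\mathcal F_{t(z)}]\big)\Big].$$

The dual requires each inner bracket to be nonpositive. Move the constant $\mathbb E_\nu Y$ into $\lambda$ and set $Y_t=\mathbb E_\nu[Y\mid\mathcal F_t]$. Strong duality gives the claim. □

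**Notation for certificates.** Let $d_t=-\min_\vartheta Y_t(\vartheta)$. The martingale property and $\ell\ge0$ give

$$0=d_0\le d_1\le\dots\le d_{\bar t},\qquad \lambda(z)\ge d_{t(z)}. \tag{2}$$

For $x\ge0$, let $t_x=\max\{t\le\bar t:d_t\le x\}$. This time is deterministic.

### A.2 Proof of Theorem 3.2(i)

For $d\ge0$, $x\in[0,1)$ and $u\in(0,1]$, define

$$F_d(x)=\frac{x\wedge d}{1-x+x\wedge d},\qquad q_d(u)=\begin{cases}u,&u\le d,\\ 1+d-d/u,&u>d.\end{cases}$$

Then $q_d(u)>x$ if and only if $u>F_d(x)$. Hence

$$g(d):=pd+\int_0^mq_d(u)\,du=pd+\int_0^1\big(m-F_d(x)\big)_+\,dx. \tag{3}$$

*Step 1: $\min_{d\ge0}g(d)=g(L)=\phi_p(m)$.* This is clear if $m=0$. Otherwise $g$ is continuous, and it equals the nondecreasing function $pd+m^2/2$ for $d\ge m$. For $0<d\le m$,

$$g(d)=pd+\tfrac12d^2+(1+d)(m-d)-d\log\frac md,\qquad g'(d)=p+m-d-\log\frac md .$$

Here $g''=1/d-1\ge0$, and (1) says that $g'(L)=0$. Substituting $\log(m/L)=p+m-L$ gives $g(L)=m-L+L^2/2$. This representation also shows that $\phi_p$ is nondecreasing and continuous.

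*Step 2: every certificate costs at least $\phi_p(m)$.* Put $m=J^\uparrow-p$ and $\ell^\circ=\ell\,\mathbf 1\{T<\infty\}$. Replacing $\ell$ by $\ell^\circ$ lowers the risk of every coupling by $p$. Let $(\lambda,Y)$ be a certificate for $\ell^\circ$, and put $d=d_{\bar t}$. Take a coupling under which $G=\{\ell^\circ=1\}$ has probability $m$.

Fix $x\in[0,1)$. On $G\cap\{\lambda(Z)\le x\}$, we have $T\le t_x$ by (2), and $Y_T\ge1-x$ by the certificate inequality. Under $\nu$, the process $(Y_t+x\wedge d)_{t\le t_x}$ is a nonnegative martingale. Therefore

$$\mathbb P\big(G,\ \lambda(Z)\le x\big)\le\nu\Big(\max_{t\le t_x}Y_t\ge1-x\Big)\le F_d(x).$$

By (2), $\lambda\ge0$ everywhere and $\lambda\ge d$ on non-return, which is disjoint from $G$. Thus

$$\mathbb E_Q\lambda\ \ge\ pd+\int_0^1\mathbb P\big(G,\ \lambda(Z)>x\big)\,dx\ \ge\ g(d)\ \ge\ \phi_p(m).$$

Proposition 3.1 gives the first inequality of the theorem. For the second, $p+\phi_p(m)=J^\uparrow-(L-L^2/2)$, where $L\le J^\uparrow$ and $x-x^2/2$ increases on $[0,1]$. □

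### A.3 Proofs of Theorem 3.2(ii) and Corollary 3.3

**The cutoff.** Fix integers $K\ge2$ and $1\le k\le K$. Let $W_1=0$, and call time 1 round 0. It is followed by rounds $j=1,\dots,k$ of $K-1$ steps each.

During round $j$, a state $w$ with $-j<w<K-j$ moves to $w+1$ with probability $(w+j)/(w+j+1)$, and otherwise to $-j$. All other states stay fixed. Thus $W$ is a martingale.

A walk that enters round $j$ at $1-j$ ends that round at $-j$ or at $K-j$. In the second case it is *frozen* and never moves again. We use three properties.

- **(W1)** In rounds up to $j$, $W\ge-j$ on every path.
- **(W2)** The level $K-j$ can be reached for the first time only in rounds up to $j$.
- **(W3)** For integers $1\le j\le k$ and $0\le a\le K-j$, the walk reaches $a$ by the end of round $j$ with probability $j/(a+j)$.

The first two are immediate. The third is optional stopping: upward steps have size one, and a walk that has not reached $a$ ends round $j$ at $-j$.

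Put $D=K-\max_tW_t\in\{1,\dots,K\}$ and $d=k/K$. By (W2) and (W3), for $0\le j<K$,

$$\mathbb P(D\le j)=\frac{j\wedge k}{K-j+j\wedge k}=F_d(j/K). \tag{4}$$

Given a path with $D=j$, draw $U$ uniformly from $(\mathbb P(D<j),\mathbb P(D\le j)]$. Then $U$ is uniform on $(0,1]$, and (4) gives $D/K\le q_d(U)+1/K$.

**The responses.** Let $\vartheta=W$ and $m=J-p$. Let $Q$ be the law of the following record.

- If $U\le m$, return when $W$ first attains its overall maximum, with score $v=\max_tW_t-1$.
- If $m<U\le m+p$, do not return.
- Otherwise, return at time 1 with score $v=K-1$.

Under this coupling, all records of the first two kinds fail. The third kind fails under no coupling. Hence $J^\uparrow=J$.

**The certificate.** Take $Y_t=W_t/K$. Set $\lambda=(K-1-v)/K$ for returners and $\lambda=d$ for non-returners.

A record of the first kind with $\lambda=j/K$ returns in a round up to $j$, by (W2). By (W1), $\lambda(z)+Y_{t(z)}\ge0$ on every path. The same holds for the other two kinds. A rejection means $W_{t(z)}\ge v+1$, and then $\lambda(z)+Y_{t(z)}\ge1$. So $(\lambda,Y)$ is a certificate for $\ell^\circ$, and

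$$J^\to-p\ \le\ pd+\mathbb E\big[D/K;\ U\le m\big]\ \le\ g(d)+1/K. \tag{5}$$

Let $K\to\infty$ with $k/K\to L$. Corollary 3.3 is the case $J^\uparrow=1$ of the theorem. □

### A.4 Proofs of Theorem 4.1 and Corollary 4.2

Differentiation in $\mu$ shows that

$$\psi(J)=\max_{0\le\mu\le1}\Big\{\mu J-\frac{\mu^2}{1+\mu}\Big\}. \tag{6}$$

For $0<\mu<1$, the line with slope $\mu$ touches $\psi$ only at $J_\mu=1-(1+\mu)^{-2}$.

**Bound.** Fix $\mu\in(0,1]$ and an optimal certificate. The map $\lambda\mapsto\mu\min\{1,\lambda+Y_t\}-\lambda$ is nonincreasing. By (2), for all $z$ and $\vartheta$,

$$\mu\,\ell(z,\vartheta)-\lambda(z)\ \le\ H_\mu(\vartheta):=\max_{0\le t\le\bar t}\big[\mu\min\{1,Y_t+d_t\}-d_t\big]\in[0,\mu].$$

Integrating under a worst coupling gives

$$\mu J^\uparrow-J^\to\le\mathbb E_\nu H_\mu. \tag{7}$$

Fix $0<h<\mu$, and define

$$c(d)=\frac{h+d}{\mu},\qquad N(d,y)=c(d)^\mu-c(d)^{\mu-1}(y+d).$$

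The function $N$ is affine in $y$. Whenever $y+d\ge0$,

$$\partial_dN=\frac{1-\mu}{\mu}\,c(d)^{\mu-2}(y+d)\ge0 .$$

Hence $N_t=N(d_t,Y_t)$ satisfies $\mathbb E[N_{t+1}\mid\mathcal F_t]=N(d_{t+1},Y_t)\ge N_t$, so it is a submartingale.

We have $c(d_t)\le1$ exactly when $t\le t_{\mu-h}$, and at those times $N_t\le1$. Moreover, $H_\mu\ge h$ exactly when $N_t\le0$ for some $t\le t_{\mu-h}$. Stop at the first such time, or at $t_{\mu-h}$ if there is none. Optional stopping gives $(h/\mu)^\mu=N_0\le\mathbb P(H_\mu<h)$. Therefore

$$\mathbb EH_\mu\le\int_0^\mu\big(1-(h/\mu)^\mu\big)\,dh=\frac{\mu^2}{1+\mu}.$$

With (6) and (7), this proves the bound.

**Sharpness.** Use the cutoff $W$ with $k=K$ and the loss $\min\{1,(W_T-v)_+/K\}$. Dividing scores and cutoffs by $K$ gives the stated form.

Call a record *admissible* if it has score $v=-j$ and returns in a round up to $j$. By (W1), $Y=W/K$ and $\lambda=-v/K$ form a certificate for any law of admissible records. Suppose we generate such a record from the path, with expected loss $a_K$ and with $\mathbb E\lambda=b_K$. For the resulting marginals,

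$$\psi(a_K)\le\psi(J^\uparrow)\le J^\to\le b_K. \tag{8}$$

Since $\psi$ is continuous and strictly increasing, it suffices to arrange $(a_K,b_K)\to(J,\psi(J))$.

*The range $J\le3/4$.* Fix $0<\mu<1$. If the walk enters round $j$ unfrozen, let $K\xi_j-j$ be its highest position in that round, including its starting position. We may take these variables to be the first terms of an i.i.d. sequence on $\{1/K,\dots,1\}$ with $\mathbb P(\xi_j\ge i/K)=1/i$. The walk freezes at the first $j$ with $\xi_j=1$.

Set $\xi_0=0$. Let $j^*$ be the first maximizer of $\mu\xi_j-j/K$ over $0\le j\le K$, and let $H^{(K)}$ be the maximum. The index $j^*$ cannot come after the freezing round. Return at the peak of round $j^*$ with score $-j^*$. This record is admissible and has loss $\xi_{j^*}$, so $\mu a_K-b_K=\mathbb EH^{(K)}$. For $0<h<\mu$,

$$\mathbb P(H^{(K)}<h)=\prod_{1\le j\le K(\mu-h)}\Big(1-\frac1{\lceil(Kh+j)/\mu\rceil}\Big)\ \longrightarrow\ \exp\Big(-\int_0^{\mu-h}\frac{\mu\,dx}{h+x}\Big)=\Big(\frac h\mu\Big)^{\mu}.$$

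Hence $\mu a_K-b_K\to\mu^2/(1+\mu)$. By (6) and (8), every limit point of $(a_K,b_K)$ is the point of tangency $(J_\mu,\psi(J_\mu))$. This covers $0<J<3/4$. The endpoints follow by letting $\mu$ tend to $0$ or $1$ slowly with $K$.

*The range $J\ge3/4$.* Return when $W$ first attains its overall maximum, with score $-D$. This record is admissible by (W2). It has $a_K=1$, and $b_K=(K+1)/(2K)$ by (4). Choosing between this rule and the rule for $J=3/4$ with an independent biased coin gives the whole segment from $(3/4,1/4)$ to $(1,1/2)$. □

**Corollary 4.2.** Apply Theorems 3.2 and 4.1 with $\vartheta_t=X_t$, $Z=S$ and $\ell=X_Z$.

For sharpness, take the examples with $p=0$. Replace each date by a block of dates, one for each record $z$ returning then, and put $X=\ell(z,\vartheta)$ at the date of $z$. Let $S$ be the date of $Z$ under a worst coupling. Every randomized stopping time with the law of $S$ defines a non-anticipating coupling, so its value is at most $J^\to$. □

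### A.5 Proof of Theorem 4.3

**Lower bound.** The case $\bar t=1$ is trivial. Otherwise take $K=1+\lfloor\sqrt{\bar t-1}\rfloor\ge\sqrt{\bar t}$, $k=K-1$, $p=0$ and $m=1$ in Section A.3. The construction uses $1+(K-1)^2\le\bar t$ dates. By (4), $D$ is uniform on $\{1,\dots,K\}$. Thus $J^\uparrow=1$, and (5) gives $J^\to\le\frac12+\frac1{2K}$.

**Upper bound.** By (7), the gap is at most $\mathbb EH_1$, where $H_1=\max_t\min\{Y_t,1-d_t\}$. We show that a short horizon forces slack in Ville's inequality.

Let $\sigma_a=\inf\{t:Y_t\ge a\}$. For $0<x<1$, put

$$E_x=\{H_1\ge1-x\}=\{\sigma_{1-x}\le t_x\},\qquad \tau_x=\sigma_{1-x}\wedge t_x,\qquad R_x=Y_{\tau_x}+x-\mathbf 1_{E_x}\ge0 .$$

Optional stopping gives $\mathbb P(E_x)=x-\mathbb ER_x$. Hence $\mathbb EH_1=\frac12-\epsilon$, where $\epsilon=\int_0^1\mathbb ER_x\,dx$.

Let $K=\lceil4\sqrt{\bar t}\rceil$ and $\eta=1/(4K)$. By averaging, there is $x_0\in(0,\eta)$ such that the points $x_j=x_0+j\eta$ satisfy $\sum_{j=1}^K\mathbb ER_{x_j}\le\epsilon/\eta$. Note that $x_{K-1}<1/4$ and $x_K<1/2$. For $1\le j\le K$, define

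$$A_j=\{\sigma_{1/4}>t_{x_{j-1}}\},\qquad B_j=A_j\cap E_{x_j},\qquad n_j=t_{x_j}-t_{x_{j-1}} .$$

*Step 1: a lower bound on $\mathbb P(B_j)$.* Ville's inequality for $Y+x_{j-1}$ up to time $t_{x_{j-1}}$ gives $\mathbb P(A_j)\ge1/2$. The event $A_j$ is determined at that time, and on it $\tau_{x_j}\ge t_{x_{j-1}}$. Thus

$$\mathbb P(B_j)+\mathbb ER_{x_j}\ \ge\ \mathbb E[Y_{\tau_{x_j}}+x_j;A_j]\ =\ \mathbb E[Y_{t_{x_{j-1}}}+x_j;A_j]\ \ge\ \eta/2 .$$

*Step 2: overshoot on $B_j$.* On $B_j$, we have $t_{x_{j-1}}<\sigma_a\le t_{x_j}\le t_{1-a}$ for all $a\in[1/4,1/2]$. So the $B_j$ are disjoint, $B_j$ is empty if $n_j=0$, and $R_{1-a}=Y_{\sigma_a}-a$ on $B_j$.

On this event, the interval $[1/4,1/2]$ splits into at most $n_j$ subintervals on which $Y_{\sigma_a}$ is constant. Since $Y_{\sigma_a}\ge a$, a subinterval of length $h$ contributes at least $h^2/2$ to the integral of $R_{1-a}$. By Cauchy–Schwarz, $\int_0^1R_x\,dx\ge1/(32n_j)$ on $B_j$.

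*Step 3: summation.* Since $\sum_jn_j\le\bar t$, at least $K/2$ indices have $n_j\le2\bar t/K$. Summing over them gives

$$\epsilon\ \ge\ \frac K{64\bar t}\Big(\frac K2\cdot\frac\eta2-\frac\epsilon\eta\Big)=\frac K{64\bar t}\Big(\frac1{16}-4K\epsilon\Big).$$

Therefore $\epsilon\ge K/(1024\bar t+64K^2)\ge1/(656\sqrt{\bar t})$, because $4\sqrt{\bar t}\le K\le5\sqrt{\bar t}$. □

### A.6 Proof of Theorem 5.1

Each request takes its first free server in a strict order: neighbors by increasing rank, then non-neighbors by decreasing rank. Ties have probability zero and are broken in a fixed way. A server is *matched* if it is assigned along an edge, and *used* if it is assigned at all.

Fix a server $v$ and all ranks other than its rank $r_v$. Let $S_i$ be the free set after $i-1$ requests in the run with $v$ deleted, for $i\le n$.

> **(∗)** For every value of $r_v$, the free set after $i-1$ requests is $S_i$ together with one extra server.

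This follows by induction. Request $i$ either takes the same server as in the run without $v$, or takes the extra one. In the second case, the server it would have taken becomes the new extra one.

**Lemma A.1.** *Let $uv$ be an edge, and suppose $v$ is not matched when $r_v=r$. Then, for every value of $r_v$, request $u$ receives a server of rank below $r$.*

*Proof.* Consider the run with $r_v=r$, and let $u$ be request $i$.

Suppose $v$ is free when $u$ arrives. Then $u$ takes a neighbor $w\in S_i$ of rank below $r$. By (∗), $w$ is free at that moment for every value of $r_v$. So $u$ always receives a server of rank at most $r_w$.

Otherwise, an earlier request $i'$ with no free neighbor took $v$. Then $S_{i'}$ contains no neighbor of $i'$, and all its ranks are below $r$. For any value of $r_v$, request $i'$ sees $S_{i'}$ and one extra server. If the extra server has rank at least $r$, the request takes it, either as its only free neighbor or as the free server of largest rank. In every case, all servers that remain free have rank below $r$. □

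Let $a(r)$ be the expected fraction of the $n$ servers that are matched and have rank below $r$. Define $b(r)$ in the same way for used servers. Then $a'(r)=n^{-1}\sum_v\mathbb P(v\text{ matched}\mid r_v=r)$ almost everywhere. For each edge $uv$, Lemma A.1 and independence of the ranks give

$$\mathbb P(v\text{ not matched}\mid r_v=r)\le\mathbb P(u\text{ receives a server of rank below }r).$$

Summing over a maximum matching yields

$$a'(r)\ge m-b(r). \tag{9}$$

**Part (i).** Since $b(r)\le r$, we obtain $\mathbb E\,\mathrm{ALG}=n\,a(1)\ge n\int_0^m(m-r)\,dr=nm^2/2$.

**Part (ii).** By (i), we may assume $p,m>0$, and hence $n\ge2$. Put $\delta=\sqrt{(\log n)/n}$.

Fix $r$, and let $V$ be the fraction of the $n$ servers that finish free and have rank below $r$. Then $V\le p$ and $b(r)=r-\mathbb EV$. By (∗), changing one rank changes $V$ by at most $1/n$. The bounded-differences inequality (McDiarmid, 1989) gives $\mathbb P(V\ge\mathbb EV+\delta)\le e^{-2n\delta^2}\le\delta$.

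If $\mathbb EV\ge p-\delta$, then $b(r)\le r-p+\delta$. Otherwise $\mathbb P(V=p)\le\delta$. If a server of rank below $r$ is used without being matched, all servers still free have rank below $r$, so $V=p$. In this second case, therefore, $b(r)\le a(r)+\delta$. By (9),

$$a'(r)\ge m-\delta-\max\{a(r),\,r-p\}.$$

Put $r_0=\log(m/L)=p+m-L$, and define

$$\alpha(r)=m(1-e^{-r})\ \text{ on }[0,r_0],\qquad \alpha(r)=m-L+\int_{r_0}^r(m+p-s)\,ds\ \text{ on }[r_0,m+p].$$

On the first interval, $\alpha(r)-(r-p)$ is concave with end values $p$ and $0$, so it is nonnegative. On the second it is nonpositive, because $\alpha'\le L\le1$. Hence $\alpha'=m-\max\{\alpha,r-p\}$.

It follows that $(\alpha-a)'\le\delta$ almost everywhere on $\{\alpha>a\}$. Since $\alpha(0)=a(0)=0$,

$$a(1)\ge a(m+p)\ge\alpha(m+p)-\delta=\phi_p(m)-\delta .$$

**Part (iii).** Take the instance of Section A.3 with $J^\to-p\le\phi_p(m)+\epsilon$. The coupling that defines it has rational masses. Let $n$ be any common denominator.

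Label the servers by a uniformly random arrangement of $n\nu(\vartheta)$ copies of each path $\vartheta$. Present $nQ(z)$ copies of each returning record $z$, in order of return time. Join a request to a server if that server's path rejects it. The defining coupling gives a matching of size $mn$, and all other requests are isolated. So $\mathrm{OPT}=mn$.

Fix a deterministic algorithm and choose a uniformly random server. Let $\vartheta$ be its label, and let $Z$ be the record assigned to it, or non-return if it stays free. This is a coupling of $Q$ and $\nu$.

Assignments of records with return time at most $t$ are determined by the length-$t$ prefixes of all labels. Given these prefixes, the label of any server has law $\nu$ conditioned on its own prefix. The coupling is therefore non-anticipating, and $\mathbb E\,\mathrm{ALG}\le n(J^\to-p)$.

For a randomized algorithm, average over its random seed and then select a worst labeling. □

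### A.7 General laws

Each lower bound has the form $J^\to\ge\Phi(J^\uparrow)$ with $\Phi$ continuous and nondecreasing. For Theorem 3.2, use the loss $\ell^\circ$ and $\Phi=\phi_p$.

Fix any coupling $\varpi$. On each slice $\{T=t\}$, apply Lusin's theorem to the law of $(Z,\vartheta_1,\dots,\vartheta_t)$, and set the loss to zero outside the resulting compact set. This lowers the loss and changes $J(\varpi)$ by arbitrarily little. It preserves adaptedness and binary values. We may thus assume that $\ell$ is upper semicontinuous on each slice.

Choose refining finite Borel partitions of the record and model spaces, separating return times, whose cells shrink to points. Let $\ell_j$ be the supremum of $\ell$ on each product cell at stage $j$. Then $\ell_j$ is adapted and $\ell_j\downarrow\ell$.

Apply the finite result to the cells, and then draw the record and the path independently from $Q$ and $\nu$ conditioned on their cells. This gives a non-anticipating $\pi_j\in\Pi(Q,\nu)$ with $\mathbb E_{\pi_j}\ell_j\ge\Phi(J(\varpi))$.

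By tightness, a subsequence converges weakly to some $\pi\in\Pi(Q,\nu)$. Because the marginals are fixed, approximation in $L^1$ by continuous functions shows that expectations of $h_1(Z)h_2(\vartheta)$ converge for all bounded Borel $h_1,h_2$.

Non-anticipation is equivalent to

$$\mathbb E\big[\mathbf 1_B(Z)\,\big(h(\vartheta)-\mathbb E_\nu[h\mid\mathcal F_t]\big)\big]=0$$

for all $t$, all Borel $B\subseteq\{z:t(z)=t\}$ and all bounded Borel $h$. It therefore passes to $\pi$.

Each $\ell_i$ is a finite sum of such products, and $\ell_i\ge\ell_j$ for $j\ge i$. Hence $\mathbb E_\pi\ell_i\ge\Phi(J(\varpi))$. Letting $i\to\infty$ gives $J(\pi)\ge\Phi(J(\varpi))$. Taking the supremum over $\varpi$ completes the proof. □
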